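# Online Learning with Abstention: The Best Convex Surrogate Has Regret $d^{1/4}\sqrt T$

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that abstains does not see the label, so it may be unable to evaluate the convex surrogate loss it is minimizing. We ask how much regret this costs when the surrogate is chosen as well as possible. For linear experts of norm $B$ in dimension $d$, with $B^2\le\min\{d,T\}$, the answer is
$$\min\{d^{1/4}\sqrt{BT},\ (BT)^{2/3}\},$$
up to a factor $(\log T)^{1/4}$. In the adversarial setting, we attain this rate in polynomial time for two hinge losses, improving the known dependence on $d$ from $\sqrt d$ to $d^{1/4}$. We then show that no calibrated convex surrogate with bounded minimizers admits a better rate, and that every smooth one admits only a worse rate. In the stochastic setting, the same lower bounds hold for all algorithms that select their expert before seeing the input. We also confirm the suspicion of Cortes et al. (2018) that no surrogate is at once convex, calibrated and observable.

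## 1 Introduction

We study online classification with the option of declining to predict for a fixed cost. A prediction is followed by the true label, while an abstention is followed by nothing. A system that routes support requests is an example. If it picks a department, it soon hears whether it was right. If it passes the request to an outside service, it pays a fee and hears nothing more. Such systems typically use linear scores over many features and are trained by convex optimization.

In the batch setting, this methodology is well understood. Chow (1970) identified the optimal rule. Calibrated convex surrogates were designed for confidence-based abstention by Bartlett and Wegkamp (2008) and Yuan and Wegkamp (2010), and for predictor–rejector pairs by Cortes et al. (2016).

The online problem was introduced by Cortes et al. (2018). For linear experts, they considered choosing a convex surrogate and running bandit convex optimization over the parameters. They noted that the surrogate would have to be convex, calibrated, and observable by a learner that abstains. They suspected that this is impossible, and used a non-convex loss instead.

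Their suspicion is correct, and the proof is short. It leaves a quantitative question, since a learner can minimize a loss that it only sometimes observes. If labels were always shown, gradient descent would have regret $O(B\sqrt T)$ for any Lipschitz convex surrogate, in any dimension. *How much of that guarantee can the best convex surrogate retain when abstaining hides the label?*

The best bounds we know of come from contextual bandits. The Hinge-LMC algorithm of Foster and Krishnamurthy (2018) gives $\tilde O(B\sqrt{dT})$ against a hinge benchmark, and uniform exploration gives $O((BT)^{2/3})$. We know of no earlier lower bound above the full-information rate.

In Section 3, we treat the adversarial setting. We first prove the impossibility result. We then give an algorithm, GaussEXP-ABS, with regret $O((d\log T)^{1/4}\sqrt{BT})$, and a lower bound that matches it up to the logarithm whichever surrogate is used. In Section 4, we show that for methods that work in parameter space, i.i.d. data are just as hard. The rates are as follows, without logarithms.

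| Feedback | Surrogate | Regret |
|---|---|---|
| Labels always shown | any Lipschitz convex | $O(B\sqrt T)$ (known) |
| Abstention | hinge | $O(\min\{B\sqrt{dT},(BT)^{2/3}\})$ (known) |
| Abstention | hinge | $O(\min\{d^{1/4}\sqrt{BT},(BT)^{2/3}\})$ |
| Abstention | any calibrated, regular | $\Omega(\min\{d^{1/4}\sqrt{BT},(BT)^{2/3}\})$ |
| Abstention | any calibrated, regular, smooth | $\Omega(\min\{\sqrt{dT},(BT)^{2/3}\})$ |

For instance, with $B$ constant and $d=T^{1/3}$, both earlier upper bounds for abstention are $T^{2/3}$, and the true rate is $T^{7/12}$. Appendix A discusses further related work. All proofs are in Appendices B and C.

## 2 Learning Problem

Fix an abstention cost $c\in(0,\frac12)$ and let $\kappa=\frac12-c$. The actions are $+1$, $-1$ and $\bot$. On a label $y\in\{\pm1\}$, the abstention loss is $L(a,y)=1_{a\ne y}$ for $a=\pm1$, and $L(\bot,y)=c$.

**Surrogates.** A *convex surrogate* consists of a function $\varphi\colon\mathbb R^k\times\{\pm1\}\to[0,\infty)$, convex in its first argument, and a measurable *link* $\psi$. The link maps a score $u\in\mathbb R^k$ to a distribution over actions. The number $k$ is arbitrary. Let $q(u)$ be the probability that $\psi(u)$ predicts rather than abstains.

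When $y=+1$ with probability $p$, write
$$\varphi_p(u)=p\,\varphi(u,+1)+(1-p)\varphi(u,-1),\qquad H(p)=\inf_u\varphi_p(u),\qquad \Delta\varphi_p=\varphi_p-H(p).$$
Let $\Delta L_p(u)$ be the expected abstention loss of $\psi(u)$ minus its optimal value $\min\{c,p,1-p\}$.

The surrogate is *calibrated* if for each $p\in(0,1)$ there is $\lambda_p>0$ such that $\Delta\varphi_p\ge\lambda_p\Delta L_p$. For a deterministic link, $\Delta L_p$ takes at most three values, so this is the usual definition. Calibration puts a price on labels:
$$\Delta\varphi_p(u)\ge\lambda_p\big(\min\{p,1-p\}-c\big)\,q(u)\qquad\text{for }p\in(c,1-c).\tag{1}$$

The surrogate is *regular* if, for some $\rho\ge1$, every $\varphi_p$ with $p\in[c/2,1-c/2]$ has a minimizer of norm at most $\rho$. This holds whenever $\varphi_{1/2}(u)\to\infty$ as $\|u\|\to\infty$. It is *smooth* if both functions $\varphi(\cdot,y)$ have locally Lipschitz gradients, as the logistic, squared and exponential losses do.

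**Two hinge losses.** The first is the loss of Bartlett and Wegkamp (2008), rescaled, with $k=1$:
$$\varphi(u,y)=\underbrace{c+\kappa|u|}_{f_0(u)}+\underbrace{c\,(yu-1)_+-yu/2}_{f(u,y)}.$$
We link it by predicting $\operatorname{sign}(u)$ with probability $\min\{1,|u|\}$. This is the confidence-based rule $r=|u|-\theta$ with $\theta$ uniform on $[0,1]$.

The second acts on predictor–rejector scores $u=(h,r)$. It is the hinge of Foster and Krishnamurthy (2018) for three actions:
$$\varphi(u,y)=\underbrace{c\,(1-r)_+}_{f_0(u)}+\underbrace{(r-yh)_+/2}_{f(u,y)}.$$
With $z_\pm=(r\pm h)_+/2$, its link predicts $\pm1$ with probability $z_\pm/\max\{1,z_++z_-\}$.

In both cases $\mathbb E_{a\sim\psi(u)}L(a,y)\le\varphi(u,y)$. Moreover, each action has a score at which it is played surely and $\varphi=L$. These scores are $0,\pm1$ for the first loss, and $(0,0),(\pm1,1)$ for the second. Both surrogates are therefore calibrated with $\lambda_p=1$ and regular with $\rho\le\sqrt2$. We write $u^+$ for the score that represents the action $+1$.

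In both cases, $f_0$ and $f(\cdot,y)$ are convex and 1-Lipschitz, and
$$q(u)\ge\min\{1,|f(u,y)|\}.\tag{2}$$

**Protocol.** Inputs lie in the Euclidean unit ball of $\mathbb R^d$. The experts are
$$\mathcal E=\{\xi=(W,b)\in\mathbb R^{k\times d}\times\mathbb R^k:\ \|W\|_F\le B,\ \|b\|\le B\},\qquad\xi(x)=Wx+b.$$
We view $\mathcal E$ as a subset of $\mathbb R^n$ with $n=k(d+1)$. Throughout, we assume $3\le B\le\min\{\sqrt d,\sqrt T\}$.

At round $t$, the learner sees $x_t$, selects $\xi_t\in\mathcal E$, and plays $a_t\sim\psi(\xi_t(x_t))$. It sees $y_t$ if and only if $a_t\neq\bot$. Its pseudo-regret is
$$R_T=\sup_{\xi\in\mathcal E}\ \mathbb E\sum_{t=1}^T\big[\varphi(\xi_t(x_t),y_t)-\varphi(\xi(x_t),y_t)\big].$$
In the adversarial setting, $(x_t,y_t)$ may depend on all earlier rounds. In the stochastic setting, these pairs are i.i.d. We call an algorithm *committed* if it selects $\xi_t$ without using $x_t$.

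## 3 Adversarial setting

### 3.1 Observability problem

Call a surrogate *observable* if $\varphi(u,+1)=\varphi(u,-1)$ whenever $q(u)<1$. This says that the learner can always compute its own surrogate loss.

**Proposition 1.** *No convex surrogate is both calibrated and observable.*

Calibration constrains approximate minimizers, and this matters here. The first hinge with the link "abstain only at $u=0$" is observable and has the right exact minimizers, but it is not calibrated.

### 3.2 GaussEXP-ABS algorithm

Our algorithm runs exponential weights over $\mathcal E$ from a narrow Gaussian prior. As in EXP3-ABS (Cortes et al., 2018), the importance weights use the probability of observing the label. Only the label-dependent part $f$ is reweighted.

> **Algorithm 1: GaussEXP-ABS**
>
> **Input:** width $\sigma$ and learning rate $\eta$. Set $M=\lceil4T\log T\rceil$ and $\mu_1(\xi)\propto e^{-\|\xi\|^2/(2\sigma^2)}$ on $\mathcal E$.
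>
> **For** $t=1,\dots,T$:
> 1. Draw $\xi^1,\dots,\xi^M$ independently from $\mu_t$.
> 2. With probability $1/T$, let $\xi_t=(0,u^+)$. Otherwise let $\xi_t$ be one of the $M$ draws, chosen uniformly.
> 3. Receive $x_t$, play $a_t\sim\psi(\xi_t(x_t))$, and set $O_t=1_{a_t\ne\bot}$.
> 4. Set $P_t=\frac1T+(1-\frac1T)\frac1M\sum_jq(\xi^j(x_t))$.
> 5. Set $\hat\varphi_t(\xi)=f_0(\xi(x_t))+\frac{O_t}{P_t}f(\xi(x_t),y_t)$ and $\mu_{t+1}\propto\mu_t\,e^{-\eta\hat\varphi_t}$.

**Theorem 1.** *Let GaussEXP-ABS be run with either hinge loss, $\sigma\le1/2$ and $\eta\le1/88$. Then, for an absolute constant $C$,*
$$R_T\le\frac{n\log T+B^2/\sigma^2}{\eta}+C\eta\sigma T+24B.$$
*Moreover, for either hinge loss there is a committed polynomial-time algorithm with*
$$R_T=O\Big(\min\big\{(d\log T)^{1/4}\sqrt{BT},\ (BT)^{2/3}\big\}\Big).$$

The improvement comes from the factor $\sigma$ in the second term. Convexity keeps every $\mu_t$ at least as concentrated as a Gaussian of width $\sigma$. Together with (2), this bounds the variance of $f$ under $\mu_t$ by a constant times $\sigma$ times the probability of seeing the label. Importance weighting cancels that probability and leaves $\sigma$. Narrowing the prior costs only a constant factor in the first term until $B^2/\sigma^2$ reaches $n\log T$.

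### 3.3 Lower bound for all convex surrogates

One might hope to do better with another loss, another link, or more score coordinates. The next result rules this out.

**Theorem 2.** *For every calibrated regular convex surrogate there is $\alpha>0$, depending only on the surrogate and on $c$, with the following property. If $B\ge\rho+1$, then for every algorithm there is an adversary such that*
$$R_T\ge\alpha\min\{d^{1/4}\sqrt{BT},\ (BT)^{2/3}\}.\tag{3}$$
*If the surrogate is also smooth, there is an adversary such that*
$$R_T\ge\alpha\min\{\sqrt{dT},\ (BT)^{2/3}\}.\tag{4}$$

The proof hides a bias of size $\delta$ in each of $d$ directions. Finding one bias takes about $\delta^{-2}$ labels, and an expert can move by $B/\sqrt d$ in every direction at once. There are two cases.

- If $H$ is affine on $[c,1-c]$, calibration forces a kink at $1-c$. Just inside this endpoint, a label costs $\delta$, and ignoring the biases costs $\delta B/\sqrt d$ per round.
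- Otherwise, $H$ is curved at an interior point. There a label costs a constant, and ignoring the biases costs at least $\delta^2B/\sqrt d$ per round.

In both cases, the total cost of learning times the total cost of ignoring is at least of order $BT\sqrt d$. Balancing the two gives (3).

For the hinge losses, every action is represented exactly by a constant expert. Theorems 1 and 2 thus also apply when the learner is charged only its true loss.

**Corollary 1.** *For either hinge loss, let $R$ be the smallest number for which some algorithm, choosing its actions in any way, guarantees*
$$\mathbb E\sum_{t=1}^TL(a_t,y_t)\le\inf_{\xi\in\mathcal E}\mathbb E\sum_{t=1}^T\varphi(\xi(x_t),y_t)+R$$
*against all adversaries. Then $R$ equals $\min\{d^{1/4}\sqrt{BT},(BT)^{2/3}\}$, up to a factor $(\log T)^{1/4}$ and constants depending on $c$.*

## 4 Stochastic setting

The adversary of Theorem 2 reacts to the labels that the learner has seen. We now show that this is unnecessary against committed algorithms. These include every reduction to bandit convex optimization over $\mathcal E$. They also include EXP3-ABS, UCB-NT and UCB-GT (Cortes et al., 2018), run on any finite subset of $\mathcal E$.

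**Theorem 3.** *Under the assumptions of Theorem 2, for every committed algorithm there is a distribution over $(x,y)$ such that (3) holds on i.i.d. data. If the surrogate is smooth, there is one such that (4) holds.*

The algorithm of Theorem 1 is committed. Hence, for committed algorithms, the best surrogate has the same regret in the stochastic and adversarial settings, up to $(\log T)^{1/4}$.

## 5 Conclusion

We determined the smallest regret attainable with a calibrated regular convex surrogate in online learning with abstention, up to a factor $(\log T)^{1/4}$. No such surrogate retains the dimension-free $\sqrt T$ rate. Two hinge losses are optimal, and smooth losses are polynomially worse for a range of dimensions.

Our lower bounds use either an adaptive adversary or a committed learner. They do not cover a learner that uses $x_t$ and faces a sequence fixed in advance. Our algorithm relies on log-concave sampling, and we make no claim about its speed in practice.

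## A Further Related Work

The closest algorithm to ours is Hinge-LMC (Foster and Krishnamurthy, 2018). It combines continuous exponential weights, a randomized hinge link and log-concave sampling, and we keep that design. What we add is the narrow prior and the analysis that extracts the factor $\sigma$ from it.

Several tools are standard. Gaussian priors for exponential weights are discussed by van der Hoeven et al. (2018), and shrinking the prior toward the comparator goes back to Blum and Kalai (1999). The variance estimate in Lemma 1 is of the kind implied by $L^1$ Poincaré inequalities (Bobkov and Houdré, 1997). The $(BT)^{2/3}$ upper bound uses uniform exploration, as in Cesa-Bianchi et al. (2005) and Kakade et al. (2008). General bandit convex optimization does not use the observed inputs and has a much larger dependence on dimension (Bakhtiari et al., 2026).

Gaptron (van der Hoeven, 2020) and Gappletron (van der Hoeven et al., 2021) obtain dimension-free $\sqrt T$ bounds for classification with partial feedback. They charge the learner its mistakes and the comparator a surrogate, and they use the gap between the two losses to absorb the variance. They do not bound regret in the surrogate itself. Corollary 1 shows that, against adaptive adversaries, even their type of guarantee must depend on $d$ for our two hinges, whose optimal risk equals the optimal abstention risk.

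Our lower bounds use the hypercube method of Assouad (1983). Repeating an input until the learner has paid to learn about it is an idea from apple tasting (Helmbold et al., 2000).

Other online abstention models differ in feedback or objective. Neu and Zhivotovskiy (2020) always reveal the label, and Gangrade et al. (2021) reveal it only on abstention. Yu and Blanchard (2026) and Montasser (2026) consider our feedback, but they bound mistakes and abstentions for binary classes.

## B Additional material for the adversarial setting

### B.1 Observability

**Proof of Proposition 1.** Suppose the surrogate is calibrated and observable, and let $U=\{u:\Delta\varphi_{1/2}(u)<\lambda_{1/2}\kappa\}$. By (1), $q<1$ on $U$. Hence $\varphi(\cdot,+1)=\varphi(\cdot,-1)=\varphi_{1/2}$ on $U$.

Let $(u_i)$ be a minimizing sequence for $\varphi_{1/2}$, and let $v$ be any score. Choose $\theta\in(0,1)$ with $\theta\,\Delta\varphi_{1/2}(v)<\lambda_{1/2}\kappa$. For large $i$, both $u_i$ and $w_i=(1-\theta)u_i+\theta v$ lie in $U$. So, for either label $y$,
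$$H(\tfrac12)\le\varphi(w_i,y)\le(1-\theta)\varphi_{1/2}(u_i)+\theta\varphi(v,y).$$
Letting $i\to\infty$ gives $\varphi(v,y)\ge H(\frac12)$. Since $\varphi_p(u_i)\to H(\frac12)$, the sequence $(u_i)$ is minimizing for every $\varphi_p$.

Calibration now gives $\Delta L_p(u_i)\to0$ for all $p\in(0,1)$. But $q(u_i)\to0$ by (1). For $p>1-c$, this implies $\Delta L_p(u_i)\to c-(1-p)>0$, a contradiction. $\square$

### B.2 Regret of GaussEXP-ABS

Let $\mu$ have density proportional to $e^{-\|\xi\|^2/(2\sigma^2)-V(\xi)}$ on $\mathcal E$, with $V$ convex and Lipschitz. Every $\mu_t$ has this form. We use two classical facts.

- **Poincaré inequality** (Brascamp and Lieb, 1976). For Lipschitz $Z$, $\operatorname{Var}_\mu Z\le\sigma^2\,\mathbb E_\mu\|\nabla Z\|^2$.
- **Marginals of log-concave functions are log-concave** (Prékopa, 1973). In particular, $z\mapsto\mu(g\le z)$ is log-concave when $g$ is convex.

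Define $s(g)=\mathbb E_\mu|g-\mathbb E_\mu g|$ and $K(g)=\log\mathbb E_\mu e^{-(g-\mathbb E_\mu g)}$.

**Lemma 1.** *Let $g$ be convex and $\ell$-Lipschitz on $\mathcal E$.*

*(a) $s(g)\le\sigma\ell$.*

*(b) If $\sigma\ell\le1$, then $s(g)\le5\,\mathbb E_\mu\min\{1,|g|\}$.*

*(c) If $s(g)\le1/8$, then $K(g)\le129\,\sigma\ell\,s(g)$.*

*Proof.* Write $s=s(g)$, which we may assume is positive. Part (a) follows from $s^2\le\operatorname{Var}g\le\sigma^2\ell^2$.

For (b), let $m=\mathbb E\min\{1,|g|\}$. If $m\ge\frac12$, use (a). Otherwise let $Z=(|g|-1)_+$ and $\pi=\mu(Z>0)\le m<\frac12$. The gradient of $Z$ vanishes almost everywhere on $\{Z=0\}$. The Poincaré and Cauchy–Schwarz inequalities give
$$\mathbb EZ^2\le(\mathbb EZ)^2+\pi\le\pi\,\mathbb EZ^2+\pi.$$
Thus $\mathbb EZ^2\le2\pi$ and $\mathbb EZ\le\sqrt{\pi\,\mathbb EZ^2}\le\sqrt2\,m$. It follows that $s\le2\,\mathbb E|g|\le2(1+\sqrt2)m\le5m$.

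For (c), let $X=g-\mathbb Eg$. The Poincaré inequality applied to $|X|^{3/2}$ gives
$$\mathbb E|X|^3\le\big(\mathbb E|X|^{3/2}\big)^2+\tfrac94\sigma^2\ell^2s\le s\,\mathbb EX^2+\tfrac94\sigma^2\ell^2s\le4\sigma^2\ell^2s.$$
Therefore
$$\mathbb EX^2\le\sqrt{s\,\mathbb E|X|^3}\le2\sigma\ell s.$$

Next let $F(z)=\mu(X\le z)$. The positive and negative parts of $X$ each have mean $s/2$, so Markov's inequality gives $F(2s)\ge\frac34$ and $F(-2s)\le\frac14$. By log-concavity, $F(-z)\le\frac14\,3^{-(z-2s)/(4s)}$ for $z\ge2s$. Hence $F(-z)\le2e^{-z/(4s)}$ for all $z\ge0$. As $s\le\frac18$,
$$\mathbb E\big[(e^{-X}-1+X)1_{X<0}\big]\le\int_0^\infty(e^z-1)F(-z)\,dz\le2\int_0^\infty z\,e^{-z/(8s)}\,dz=128s^2.$$
On $\{X\ge0\}$ we have $e^{-X}-1+X\le X^2/2$. Combining the two parts,
$$K(g)\le\mathbb E[e^{-X}-1+X]\le\sigma\ell s+128s^2,$$
and (a) finishes the proof. $\square$

**Proof of Theorem 1.** The set $\mathcal E$ has diameter $2\sqrt2B$, and $\xi\mapsto\xi(x)$ is $\sqrt2$-Lipschitz. So the loss $\xi\mapsto\varphi(\xi(x),y)$ varies by at most $8B$ over $\mathcal E$.

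*Step 1: the comparator.* Fix $\xi^*\in\mathcal E$. Let $Q$ be the law of $\xi'=(1-\frac1T)\xi^*+\frac1T\xi$, where $\xi\sim\mu_1$. A change of variables and convexity of the squared norm give
$$\mathrm{KL}(Q\|\mu_1)=n\log T+\frac{\mathbb E[\|\xi'\|^2-\|\xi\|^2]}{2\sigma^2}\le n\log T+\frac{B^2}{\sigma^2}.$$
Let $K_t$ denote $K$ under $\mu_t$. The normalizing constants telescope, so the Gibbs variational inequality yields
$$\sum_t\big(\mathbb E_{\mu_t}\hat\varphi_t-\mathbb E_Q\hat\varphi_t\big)\le\frac{\mathrm{KL}(Q\|\mu_1)}\eta+\frac1\eta\sum_tK_t(\eta\hat\varphi_t).\tag{5}$$
Given the past, $(x_t,y_t)$ and the $M$ draws, $O_t$ has mean $P_t$. Thus $\hat\varphi_t$ is unbiased. Replacing $Q$ by $\xi^*$ costs at most $8B$ in total, and so do the plays of $(0,u^+)$. The regret against $\xi^*$ is therefore at most $16B$ plus the expectation of the right side of (5).

*Step 2: one round.* Condition on the past and on $(x_t,y_t)$. Let $\bar q=\mathbb E_{\mu_t}q(\xi(x_t))$. The function $\eta\hat\varphi_t$ is convex, with Lipschitz constant $\ell_t=\sqrt2\,\eta(1+O_t/P_t)$. Given the $M$ draws, $\ell_t$ has mean $2\sqrt2\,\eta$.

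Suppose first that $P_t\ge\bar q/2$. Apply Lemma 1(a) to the $f_0$ part, and Lemma 1(b) with (2) to the $f$ part. This gives
$$s(\eta\hat\varphi_t)\le\eta(1+5\bar q/P_t)\le11\eta\le\tfrac18.$$
By Lemma 1(c), $K_t(\eta\hat\varphi_t)\le129\cdot11\,\eta\sigma\ell_t$. This event therefore contributes at most $C\eta\sigma$ to $\mathbb E[K_t(\eta\hat\varphi_t)]/\eta$.

Now $P_t$ is at least $1/T$, and at least the sample mean of $q$. So $P_t<\bar q/2$ requires both that $\bar q>2/T$ and that the sample mean is below $\bar q/2$. By Chernoff's bound, this has probability at most $e^{-M\bar q/8}\le1/T$. Since $K_t(\eta\hat\varphi_t)\le2\sqrt2B\ell_t$ always, this event contributes at most $8B/T$. Summing over $t$ proves the first claim.

*Step 3: tuning.* Let $N=n\log T$. If $N\le(BT)^{2/3}$, take
$$\sigma=\frac B{2\sqrt N}\le\frac12,\qquad\eta=\frac{N^{3/4}}{88\sqrt{BT}}\le\frac1{88}.$$
The regret is then $O(N^{1/4}\sqrt{BT})$, and $n\le4d$.

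If $N>(BT)^{2/3}$, use uniform exploration instead. With probability $\nu=(B^2/T)^{1/3}$, play $(0,u^+)$ and make a projected gradient update, using a subgradient at the current iterate divided by $\nu$. Otherwise play the iterate and make no update. These gradient estimates are unbiased and have second moment at most $8/\nu$. An exploration round costs at most $1$. The usual analysis of online gradient descent (Zinkevich, 2003) gives regret $O(B\sqrt{T/\nu}+\nu T)=O((BT)^{2/3})$.

*Step 4: running time.* The log-density of $\mu_t$ is explicit and concave, with a polynomially bounded Lipschitz constant, on a product of two balls. Such a density can be sampled within total variation $\zeta$ in time polynomial in $n$, $T$ and $1/\zeta$ (Lovász and Vempala, 2007). With $\zeta=1/(MT^2)$, the approximate and exact runs can be coupled to agree with probability at least $1-1/T$. The regret changes by $O(B)$. $\square$

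### B.3 Lower bound

A *hard configuration* consists of an integer $1\le D\le d$, numbers $\bar p\in[c,1-c]$, $0<|\delta|\le c/6$ and $\Lambda,G>0$, and vectors $u_0,v\in\mathbb R^k$. We require that $\|u_0\|\le B$, $\|u_0+v\|\le B$ and $\|v\|\le B/\sqrt D$, and that
$$\varphi_{\bar p}(u)-\varphi_{\bar p}(u_0)\ge\Lambda\,q(u)\quad\text{for all }u,\tag{6}$$
$$\varphi_{\bar p+\delta}(u_0)-\varphi_{\bar p+\delta}(u_0+v)\ge G.\tag{7}$$
Its *value* is $\mathcal V=\min\{GT,\ \Lambda D/\delta^2\}$.

**Lemma 2.** *Under the assumptions of Theorem 2, there is a hard configuration with $\mathcal V=\Omega(\min\{d^{1/4}\sqrt{BT},(BT)^{2/3}\})$. For a smooth surrogate, there is one with $\mathcal V=\Omega(\min\{\sqrt{dT},(BT)^{2/3}\})$. The constants depend only on the surrogate and on $c$.*

*Proof.* We first show that there are $j\in\{1,2\}$, $\gamma>0$ and $\varepsilon_0\in(0,c/6]$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$, there are $\bar p\in[c,1-c]$, $\delta\in\{\pm\varepsilon\}$, and scores $u_0,u_1$ of norm at most $\rho$, such that
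$$\text{(6) holds with }\Lambda=\gamma\varepsilon^{2-j},\qquad\varphi_{\bar p+\delta}(u_0)-\varphi_{\bar p+\delta}(u_1)\ge\gamma\varepsilon^j.\tag{8}$$
All minimizers below are chosen with norm at most $\rho$. The function $H$ is concave, hence continuous on $[c,1-c]$.

*Case 1: $H$ is affine on $[c,1-c]$.* Let $\lambda=\lambda_{1/2}$ and $\varepsilon_0=\min\{c/6,\kappa\}$, and let $u_0$ minimize $\varphi_{1/2}$. For each $u$, the map $p\mapsto\Delta\varphi_p(u)$ is affine and nonnegative on $[c,1-c]$. For $u=u_0$ it vanishes at the midpoint, so it vanishes on the whole interval.

Take $\bar p=1-c-\varepsilon/2$ and $\delta=\varepsilon$. Interpolating between $\frac12$ and $1-c$ and using (1),
$$\varphi_{\bar p}(u)-\varphi_{\bar p}(u_0)=\Delta\varphi_{\bar p}(u)\ge\frac\varepsilon{2\kappa}\Delta\varphi_{1/2}(u)\ge\frac{\lambda\varepsilon}2\,q(u).$$
Let $u_1$ minimize $\varphi_{p_1}$, where $p_1=1-c+\varepsilon/4$. Calibration at $p_1$ forces $q(u_1)=1$. So the affine function $A(p)=\varphi_p(u_0)-\varphi_p(u_1)$ satisfies $A(\frac12)\le-\lambda\kappa$ and $A(p_1)\ge0$. Its slope is thus at least $2\lambda\kappa$, and
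$$A(\bar p+\delta)=A(p_1+\varepsilon/4)\ge\lambda\kappa\varepsilon/2.$$
This proves (8) with $j=1$.

*Case 2: $H$ is not affine on $[c,1-c]$.* Let $H_0$ be its chord over that interval. For a small enough $\gamma'>0$, the function
$$H(p)-H_0(p)-\gamma'(p-c)(1-c-p)$$
has a positive maximum on the interval, attained at an interior point $\bar p$. Its second differences at $\bar p$ are nonpositive.

Let $u_0$ minimize $\varphi_{\bar p}$. For all small enough $\varepsilon$,
$$\Delta\varphi_{\bar p+\varepsilon}(u_0)+\Delta\varphi_{\bar p-\varepsilon}(u_0)=2H(\bar p)-H(\bar p+\varepsilon)-H(\bar p-\varepsilon)\ge2\gamma'\varepsilon^2.$$
Choose $\delta=\pm\varepsilon$ according to the larger term on the left, and let $u_1$ minimize $\varphi_{\bar p+\delta}$. Since $\bar p$ does not depend on $\varepsilon$, (1) gives (6) with a constant $\Lambda$. This proves (8) with $j=2$.

*Choice of scale.* Let $D=\min\{d,\lfloor(BT)^{2/3}\rfloor\}$. Then $D\ge B^2/2$, so $\theta=B/(2\rho\sqrt D)\le1$. Set $v=\theta(u_1-u_0)$. The norm conditions hold, and convexity gives (7) with $G=\theta\gamma\varepsilon^j$. Thus
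$$\mathcal V=\gamma\min\Big\{\frac{\varepsilon^jBT}{2\rho\sqrt D},\ \frac D{\varepsilon^j}\Big\}.$$
Choosing $\varepsilon^j=\varepsilon_0^j\,D^{3/4}/\sqrt{BT}\le\varepsilon_0^j$ gives $\mathcal V=\Omega(D^{1/4}\sqrt{BT})$, as required.

*Smooth surrogates.* Take $\bar p=\frac12$, a minimizer $u_0$ of $\varphi_{1/2}$, and $\Lambda=\lambda_{1/2}\kappa$. Then (6) holds and $q(u_0)=0$. Let $z=\nabla\varphi(u_0,+1)=-\nabla\varphi(u_0,-1)$. If $z$ were zero, $u_0$ would minimize every $\varphi_p$, contradicting calibration for $p>1-c$. So $z\ne0$.

Let $\beta\ge2\|z\|$ be a Lipschitz constant for both gradients on the unit ball around $u_0$. For $0<\delta\le c/6$, set $v=-2\delta z/\beta$, so that $\|v\|\le\delta$. Since $\nabla\varphi_{1/2+\delta}(u_0)=2\delta z$, smoothness gives (7) with $G=2\delta^2\|z\|^2/\beta$.

Take $D=\min\{d,\lfloor(B^4T)^{1/3}\rfloor\}\le T$ and $\delta=\frac c6(D/T)^{1/4}$. Then $\|v\|\sqrt D\le B$ and $\|u_0+v\|\le\rho+1\le B$. The value is $\mathcal V=\Omega(\sqrt{DT})$, as required. $\square$

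**Proof of Theorem 2.** Fix a hard configuration. By Lemma 2, it suffices to force regret $\Omega(\mathcal V)$. We draw $\omega\in\{\pm1\}^D$ uniformly, define an adversary for each $\omega$, and bound the regret on average over $\omega$.

*The adversary.* Let $m_i$ be the current posterior mean of $\omega_i$, given the learner's observations. The adversary keeps an index $i$, initially $1$. While $i\le D$, it presents the basis vector $x_t=e_i$ and draws the label with
$$\mathbb P(y_t=+1)=\bar p+2\delta(\omega_i-m_i).$$
It increases $i$ as soon as $|m_i|>\frac12$. Once $i>D$, it presents $x_t=0$ with $\mathbb P(y_t=+1)=\bar p$.

These probabilities are valid because $3|\delta|\le c/2$. The inputs are functions of the revealed labels, so they carry no further information about $\omega$. The posterior remains a product measure, and $m_i$ changes only when a label is revealed at $e_i$.

*The learner.* Given the learner's information, every label is $+1$ with probability exactly $\bar p$. Let $J$ be the number of revealed labels. By (6),
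$$\mathbb E\sum_t\big[\varphi(\xi_t(x_t),y_t)-\varphi(u_0,y_t)\big]\ge\Lambda\,\mathbb EJ.\tag{9}$$

*The comparator.* Let $\xi_\omega\in\mathcal E$ have intercept $u_0$, column $v$ at each $i\le D$ with $\omega_i=+1$, and zero columns elsewhere. The function
$$\tau\mapsto\varphi_{\bar p+\tau\delta}(u_0)-\varphi_{\bar p+\tau\delta}(u_0+v)$$
is affine. It is nonpositive at $0$ by (6), and at least $G$ at $1$ by (7). It is therefore at least $G$ for $\tau\ge1$.

In a round with $i\le D$, the event $\omega_i=+1$ has conditional probability at least $\frac14$, and on it $\tau=2(1-m_i)\ge1$. In all other cases $\xi_\omega(x_t)=u_0$. Let $\pi$ be the probability that $i>D$ at the end of the game. Then
$$\mathbb E\sum_t\big[\varphi(u_0,y_t)-\varphi(\xi_\omega(x_t),y_t)\big]\ge(1-\pi)\,GT/4.\tag{10}$$

*The number of labels.* Observing the binary variable $Y=1_{y_t=+1}$ at $e_i$ changes the martingale $m_i$ by an amount whose conditional second moment is
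$$\frac{\operatorname{Cov}(\omega_i,Y)^2}{\operatorname{Var}Y}=\frac{4\delta^2(1-m_i^2)^2}{\bar p(1-\bar p)}\le\frac{8\delta^2}c.$$
At the end of the game, therefore,
$$\frac{\pi D}4\le\mathbb E\sum_im_i^2\le\frac{8\delta^2}c\,\mathbb EJ.$$
Adding (9) and (10), the average regret is at least
$$(1-\pi)\frac{GT}4+\pi\,\frac{c\Lambda D}{32\delta^2}\ge\frac c{32}\,\mathcal V.$$
Some $\omega$ attains this bound. $\square$

## C Additional material for the stochastic setting

**Proof of Theorem 3.** Fix a hard configuration from Lemma 2, and draw $\omega\in\{\pm1\}^D$ uniformly. Given $\omega$, let $x$ be uniform on $\{\pm e_1,\dots,\pm e_D\}$, with
$$\mathbb P(y=+1\mid x=\pm e_i)=\bar p\pm\delta\omega_i.$$
For $m\in[-1,1]$ and $b,w\in\mathbb R^k$, define the gain
$$\Gamma_m(b,w)=\varphi_{\bar p}(u_0)-\tfrac12\big[\varphi_{\bar p+m\delta}(b+w)+\varphi_{\bar p-m\delta}(b-w)\big].$$
An expert with intercept $b$ and columns $w_i$ has risk $\varphi_{\bar p}(u_0)-\frac1D\sum_{i\le D}\Gamma_{\omega_i}(b,w_i)$.

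The gain is affine in $m$ and concave in $(b,w)$. It satisfies $\Gamma_{-m}(b,w)=\Gamma_m(b,-w)$ and $\Gamma_m(u_0,0)=0$. By (6),
$$\Gamma_0(b,w)\le-\Lambda\,\frac{q(b+w)+q(b-w)}2.\tag{11}$$

*The best expert.* Let $\varepsilon=B/\sqrt D$ and
$$\Gamma^*=\max\{\Gamma_1(b,w):\ \|b\|\le B,\ \|w\|\le\varepsilon\}.$$
The choice $(b,w)=(u_0+v/2,\ v/2)$ shows that $\Gamma^*\ge G/2$.

For every $\omega$, the best average gain over $\mathcal E$ is exactly $\Gamma^*$. It is attained by taking $w_i=\omega_iw$ for a maximizer $(b,w)$. It cannot be exceeded, by Jensen's inequality and the bound $\|\frac1D\sum_i\omega_iw_i\|\le\varepsilon$. In particular, a committed algorithm has nonnegative expected regret in every round.

We also need to control long columns. Given $\|b\|\le B$ and any $w$, let $\theta=(1+\|w\|/\varepsilon)^{-1}$. By concavity,
$$\theta\,\Gamma_1(b,w)\le\Gamma_1\big((1-\theta)u_0+\theta b,\ \theta w\big)\le\Gamma^*.$$
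Together with the symmetry in $m$, this gives
$$\Gamma_{\pm1}(b,w)\le\Gamma^*\,(1+\|w\|/\varepsilon).\tag{12}$$

*One round.* Condition on the learner's observations before round $t$ and on $\xi_t=(W,b)$. Let $m_i$ be the posterior mean of $\omega_i$, and let $q_i=\frac12[q(b+w_i)+q(b-w_i)]$. Since the algorithm is committed, its expected gain is $\frac1D\sum_i\Gamma_{m_i}(b,w_i)$.

Write $\Gamma_m=|m|\,\Gamma_{\operatorname{sign}m}+(1-|m|)\Gamma_0$. By (11), (12), Cauchy–Schwarz and $\sum_i\|w_i\|^2\le D\varepsilon^2$, the expected gain is at most
$$2\Gamma^*\Big(\frac1D\sum_im_i^2\Big)^{1/2}-\frac\Lambda D\sum_i(1-|m_i|)\,q_i.\tag{13}$$

A label at $\pm e_i$ is revealed with probability $q_i/D$. The posterior is a product measure, so only $m_i$ then changes. With $Y=1_{y_t=+1}$, the change has mean zero and conditional second moment
$$\frac{\delta^2(1-m_i^2)^2}{\operatorname{Var}Y}\le\frac{8\delta^2}c\,(1-|m_i|),$$
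because $\operatorname{Var}Y\ge c/4$.

Let $S_t$ be the expectation of $\frac1D\sum_im_i^2$ before round $t$. Then $S_1=0$, the sequence $(S_t)$ is nondecreasing, and
$$D\,(S_{t+1}-S_t)\le\frac{8\delta^2}c\ \mathbb E\Big[\frac1D\sum_i(1-|m_i|)\,q_i\Big].$$
Combining this with (13) and Jensen's inequality, the expected regret of round $t$, averaged over $\omega$, is at least
$$\Gamma^*\big(1-2\sqrt{S_t}\big)+\frac{c\Lambda D}{8\delta^2}\,(S_{t+1}-S_t).\tag{14}$$

*Summation.* If $S_T\le\frac1{16}$, summing (14) over all rounds gives at least $\Gamma^*T/2\ge GT/4$.

Otherwise, let $\tau<T$ be the last round with $S_\tau\le\frac1{16}$. Summing (14) over $t\le\tau$ gives at least $c\Lambda D/(128\delta^2)$, and the later rounds contribute nonnegative amounts.

In both cases, some $\omega$ forces $R_T\ge c\,\mathcal V/128$. Lemma 2 completes the proof. $\square$
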